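# A short proof that regular accumulation points of a feasible direction algorithm for nonlinear semidefinite programming are stationary

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the feasible direction algorithm of Roche, Herskovits, Bazán and Zúñiga for smooth optimization with a semidefinite constraint. We give a short, self-contained proof of their global convergence theorem: if the Hessian approximations and dual matrices are bounded and uniformly positive definite, every regular accumulation point is stationary. Regularity and stationarity have the meaning those authors give them, so the multiplier is not required to be symmetric or semidefinite. The proof uses one trace inequality, one matrix congruence and continuity. It needs neither Lipschitz derivatives nor commutation of the dual and constraint matrices. The argument extends to additional equality and inequality constraints when the iterates remain in a compact set of regular points.

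## 1 Introduction

Consider the nonlinear semidefinite program

$$
\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad A(x)\preceq 0, \tag{1}
$$

where $f(x)$ is real and $A(x)$ is a symmetric $q\times q$ matrix. No convexity is assumed. For a real number $a$, put $\Omega_a=\{x: A(x)\preceq0,\ f(x)\le a\}$.

Herskovits' algorithm FDIPA [5] obtains a feasible descent direction for a nonlinear program from two linear systems with a common matrix. Aroztegui, Herskovits, Roche and Bazán [1] adapted it to (1) using a symmetrized complementarity condition. Related methods appear in [2] for second-order cones and in [6] for semidefinite constraints. Roche, Herskovits, Bazán and Zúñiga [8] omitted the symmetrization in order to exploit the structure of $A(x)$. Their main result [8, Theorem 2] states that, under seven assumptions, all accumulation points of the iterates are stationary.

Their proof first treats the linear systems through a Schur complement and the simultaneous diagonalization of Kronecker products. It then compares the deflection parameter with the squared length of the direction, and uses Lipschitz estimates to find uniform intervals of acceptable steps. Several of these steps are quoted from [1] and [5].

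The present proof does without all of this. After a change of the dual unknown, one trace inequality gives both solvability and descent. Feasibility holds because, to first order, the step applies a congruence to $A(x)$ and subtracts a positive multiple of the identity. Finally, no uniform interval of steps is needed: it is enough that a single trial step be strictly acceptable at the limit point.

These ingredients have precedents. Multiplying the linear system by the direction is the descent computation of [5] and [8, Lemma 7]. The positivity of the resulting trace, which needs no commutation, also underlies the search direction of Helmberg, Rendl, Vanderbei and Wolkowicz [3]. It is standard that the matrices $ZA+AZ^\top$ are tangent to the set of matrices congruent to $A$; see [4]. The closing contradiction follows the classical scheme of Polak [7] and Zangwill [9]. Our contribution is to show that these elementary ideas suffice. No result from the references is used in the proofs.

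Section 2 fixes the terminology and Section 3 recalls the algorithm. Section 4 contains the whole proof. Section 5 compares it with the original and draws a consequence for the dual update. Section 6 treats vector constraints, and Section 7 concludes.

## 2 Basic concepts

### 2.1 Notation

We write $\mathbb S^q_{++}$ for the symmetric positive definite $q\times q$ matrices, and $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$ for the inner product on $\mathbb R^{q\times q}$. The derivative of $A$ and its adjoint are

$$
DA(x)d=\sum_{i=1}^n d_i\frac{\partial A}{\partial x_i}(x),
\qquad
DA(x)^*Y=\Big(\Big\langle \frac{\partial A}{\partial x_i}(x),Y\Big\rangle\Big)_{i=1}^n .
$$

The matrix $DA(x)d$ is always symmetric. The vectorized formulas of [8] translate into ours through

$$
\nabla A(x)\operatorname{vec}Y=DA(x)^*Y,\quad
(A\otimes I)\operatorname{vec}Y=\operatorname{vec}(YA),\quad
(I\otimes\Lambda)\operatorname{vec}Y=\operatorname{vec}(\Lambda Y).
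$$

### 2.2 Definitions

The following are Definitions 1 and 2 of [8] in matrix form.

**Definition 1.** A point $x$ is *regular* if $Y=0$ is the only $Y\in\mathbb R^{q\times q}$ with $YA(x)=0$ and $DA(x)^*Y=0$.

In particular, every point with $A(x)\prec0$ is regular.

**Definition 2.** A regular point $x$ with $A(x)\preceq0$ is *stationary* if some $Y\in\mathbb R^{q\times q}$ satisfies

$$
\nabla f(x)+DA(x)^*Y=0,\qquad YA(x)=0 .
$$

By regularity, this multiplier $Y$ is unique.

## 3 The algorithm for semidefinite constraints

### 3.1 Basic ideas

**Assumption 1.** The set $\Omega_a$ is closed, and $f$ and $A$ are continuously differentiable on an open set containing it.

A *state* is a triple $z=(x,B,\Lambda)$ with $x\in\Omega_a$ regular, $B\in\mathbb S^n_{++}$ and $\Lambda\in\mathbb S^q_{++}$. At each state it visits, the algorithm solves systems (11) and (15) of [8] for $(d_0,\Lambda_0)$ and $(d_1,\Lambda_1)$ in $\mathbb R^n\times\mathbb R^{q\times q}$. The matrix equations in these systems are

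$$
\Lambda\,(DA(x)d_0)+\Lambda_0A(x)=0,\qquad \Lambda\,(DA(x)d_1)+\Lambda_1A(x)=-\Lambda .
$$

We substitute $\Lambda_j=\Lambda Z_j$ and cancel $\Lambda$ on the left. The two systems then read

$$
Bd_0+DA(x)^*(\Lambda Z_0)=-\nabla f(x),\qquad DA(x)d_0+Z_0A(x)=0, \tag{2}
$$

$$
Bd_1+DA(x)^*(\Lambda Z_1)=0,\qquad DA(x)d_1+Z_1A(x)=-I. \tag{3}
$$

The vector $d_0$ provides descent, and $d_1$ deflects it into the feasible set.

### 3.2 Statement of the algorithm

**Parameters.** Fix $\xi,\eta,\nu\in(0,1)$ and $\varphi>0$.

**Initial data.** A state $(x,B,\Lambda)$ with $A(x)\prec0$.

**Step 1. Direction.** Solve (2) and (3), and stop if $d_0=0$. Otherwise put $d=d_0+\rho d_1$, where

$$
\frac1\rho=\max\left\{\frac{1}{\varphi\|d_0\|^2},\ \frac{d_1^\top\nabla f(x)}{(\xi-1)\,d_0^\top\nabla f(x)}\right\}. \tag{4}
$$

**Step 2. Line search.** Take the largest $t\in\{1,\nu,\nu^2,\dots\}$ for which

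$$
f(x+td)\le f(x)+t\eta\,d^\top\nabla f(x)
\quad\text{and}\quad
A(x+td)\prec0. \tag{5}
$$

**Step 3. Updates.** Replace $x$ by $x+td$, choose new $B\in\mathbb S^n_{++}$ and $\Lambda\in\mathbb S^q_{++}$, and return to Step 1.

By Lemma 1 below, both denominators in (4) are positive. Hence (4) is the two-case rule (19)–(20) of [8] written as one formula. The algorithm is thus that of [8], except that $\Lambda$ need not commute with $A(x)$. A superscript $k$ marks the values at iteration $k$.

**Assumption 2.** There are positive constants $\sigma_1,\sigma_2,\lambda^I,\lambda^S$ such that, for all $k$,

$$
\sigma_1I\preceq B^k\preceq\sigma_2I,\qquad \lambda^II\preceq\Lambda^k\preceq\lambda^SI .
$$

## 4 Global convergence

Assumption 1 is in force throughout this section. We first study the linear systems and then the line search. Both lemmas allow $A(x)$ to be singular, so they apply to the iterates and to their regular limits alike. In their proofs, $A$, $DA$ and $\nabla f$ without an argument are evaluated at $x$.

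**Lemma 1.** *At every state, (2) and (3) have unique solutions, which depend continuously on the state. Moreover,*

$$
d_0^\top\nabla f(x)\le-d_0^\top Bd_0, \tag{6}
$$

*and if $d_0=0$, then $x$ is stationary with multiplier $\Lambda Z_0$.*

*Proof.* If a pair $(d,Z)$ satisfies $DA\,d+ZA=0$, then

$$
d^\top\big[Bd+DA^*(\Lambda Z)\big]
=d^\top Bd+\operatorname{tr}\big((Z^\top\Lambda Z)(-A)\big)\ \ge\ d^\top Bd, \tag{7}
$$

because a product of two positive semidefinite matrices has nonnegative trace.

Systems (2) and (3) share a square coefficient matrix. Let $(d,Z)$ solve the homogeneous system. By (7), $d=0$. The equations then give $DA^*(\Lambda Z)=0$ and $\Lambda ZA=0$, so $Z=0$ by regularity. Hence the coefficient matrix is invertible. It is continuous in the state, as are the right-hand sides, and therefore so are the solutions.

Applying (7) to $(d_0,Z_0)$ gives (6). The last assertion is (2) with $d_0=0$. ∎

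**Lemma 2.** *Let $z$ be a state with $d_0\neq0$. Then $d$ is defined and continuous on the states near $z$. At $z$ we have $d^\top\nabla f(x)<0$, and both inequalities in (5) hold strictly for all sufficiently small $t>0$.*

*Proof.* By (6), both denominators in (4) are positive at $z$, and hence near $z$. So $\rho$ is positive and continuous there, and $d$ is continuous. By (4), $\rho\,d_1^\top\nabla f\le(\xi-1)\,d_0^\top\nabla f$, so that

$$
d^\top\nabla f\le\xi\,d_0^\top\nabla f<0 .
$$

As $\eta<1$, the first inequality in (5) is strict for small $t>0$.

Put $Z=Z_0+\rho Z_1$. By (2) and (3), $DA\,d=-ZA-\rho I$. In particular $ZA$ is symmetric, that is, $ZA=AZ^\top$. Therefore

$$
\begin{aligned}
A(x+td)&=A-tZA-t\rho I+o(t)\\
&=\big(I-\tfrac t2Z\big)\,A\,\big(I-\tfrac t2Z\big)^{\!\top}-t\rho I+o(t).
\end{aligned} \tag{8}
$$

The first term on the last line is negative semidefinite, and $\rho>0$. Thus $A(x+td)\prec0$ for small $t>0$. ∎

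**Theorem 1.** *Under Assumptions 1 and 2, every step of the algorithm is well defined. Either it stops at a stationary point, or it generates an infinite sequence $\{x^k\}\subset\Omega_a$ all of whose regular accumulation points are stationary.*

*Proof.* By Lemmas 1 and 2, at any state the algorithm either stops at a stationary point or finds a step satisfying (5). The new point lies in $\Omega_a$ and has a smaller value of $f$. It is regular, since $A\prec0$ there. So the iteration can continue.

Let $x^*$ be a regular accumulation point. Then $x^*\in\Omega_a$, and $f(x^k)\downarrow f(x^*)$ by monotonicity. By Assumption 2, the states $z^k$ converge along some subsequence $K$ to a state $z^*=(x^*,B^*,\Lambda^*)$. By Lemma 1, it suffices to show that $d_0(z^*)=0$.

Suppose not, and put $d^*=d(z^*)$. By Lemma 2, $d^k\to d^*$ along $K$, and some fixed $\tau=\nu^j$ satisfies both inequalities in (5) strictly at $z^*$. In particular $x^*+\tau d^*\in\Omega_a$, so $f$ and $A$ are continuous at that point. Hence the same $\tau$ satisfies (5) at $z^k$ for all large $k\in K$.

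Step 2 takes the largest acceptable trial step, so $t^k\ge\tau$ for these $k$, and

$$
f(x^{k+1})-f(x^k)\le\tau\eta\,(d^k)^\top\nabla f(x^k).
$$

Along $K$, the left side tends to $0$ and the right side tends to $\tau\eta\,(d^*)^\top\nabla f(x^*)<0$. This is a contradiction. ∎

**Corollary 1** ([8, Theorem 2]). *Under Assumptions 1–7 of [8], every accumulation point of the iterates is a stationary point of (1).*

*Proof.* We use the numbering of [8]. Assumptions 1 and 3 (compactness of $\Omega_a$, and smoothness) imply our Assumption 1. Assumption 2 gives $A\prec0$ at the interior starting point. Assumptions 6 and 7 are our Assumption 2. Assumption 4 says that every point of $\Omega_a$ is regular, so Theorem 1 applies to every accumulation point. ∎

## 5 Comments on the proof

### 5.1 Comparison with the original argument

The table shows what takes the place of each part of the proof in [8]. A dagger marks results whose proofs [8] takes from [1].

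| Purpose | In [8] | Here |
|---|---|---|
| Solvability and descent | Lemmas 5†, 6, 7 and 8†, and the Schur complement in Theorem 1 | Inequality (7) and formula (4) |
| Feasibility and a lower bound on the step | Lemmas 9† and 10†, Propositions 1† and 2†, and a uniform Armijo bound from [5] | Identity (8) and one fixed trial step |

Commutation, Lipschitz continuity of the derivatives and boundedness of $\Omega_a$ are never used. Regularity is assumed only at the accumulation point in question. Boundedness of $\Omega_a$ serves only to guarantee that accumulation points exist.

The proof also shows that the multiplier estimates converge. Suppose $x^k\to x^*$ along a subsequence, with $x^*$ regular. At every limit of the corresponding states we found $d_0=0$, so $\Lambda Z_0$ equals the unique multiplier $Y$ of $x^*$ there. By compactness and Lemma 1, $d_0^k\to0$ and $\Lambda_0^k\to Y$ along that subsequence.

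Two limitations come with the definitions of [8]. First, Definition 2 does not ask that $Y$ be symmetric or positive semidefinite, so neither theorem asserts the Karush–Kuhn–Tucker conditions. Second, Definition 1 forces $\dim\ker A(x)\le1$: for independent $u,v$ in the kernel, $Y=uv^\top-vu^\top$ violates it.

### 5.2 Updating the dual matrix

The practical rule in [8] takes for $\Lambda$ the symmetric part of $\Lambda_0$, shifted if necessary so that its eigenvalues are at least $\lambda^I$. This matrix need not commute with $A(x)$. It is therefore reset to a multiple of $I$ periodically, and also whenever the direction fails to be a feasible descent direction.

By Lemma 2, that failure never occurs in exact arithmetic. If the eigenvalues are also capped at $\lambda^S$, and $B$ obeys Assumption 2, then Theorem 1 applies without any reset.

## 6 The algorithm for the general problem

We now add to (1) the constraints $g(x)\le0$ and $h(x)=0$, where $g(x)\in\mathbb R^m$ and $h(x)\in\mathbb R^p$. Convergence in this case is asserted in [8, Section 6] without a formal statement. We prove it under explicit hypotheses.

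Let $\mathcal M$ be the space of block diagonal matrices with one $q\times q$ block and $m$ scalar blocks. With $\gamma_i>0$ the dual variable of $g_i$, put

$$
\hat A=\operatorname{diag}(A,g_1,\dots,g_m),\qquad
\hat\Lambda=\operatorname{diag}(\Lambda,\gamma_1,\dots,\gamma_m),
$$

and let $\Delta=\{x:\hat A(x)\preceq0,\ h(x)\le0\}$. For $x\in\Delta$, consider the linear map

$$
(Y,\mu)\longmapsto D\hat A(x)^*Y+\nabla h(x)\mu
\quad\text{on}\quad \{Y\in\mathcal M: Y\hat A(x)=0\}\times\mathbb R^p .
$$

Call $x$ *regular* if this map is injective. Call a regular point *stationary* if $h(x)=0$ and $-\nabla f(x)$ lies in the range of the map.

Let $\omega=(1,\dots,1)^\top$. After the substitution of Section 3.1, systems (54) of [8] become

$$
\begin{aligned}
Bd_0+D\hat A^*(\hat\Lambda Z_0)+\nabla h\,\mu_0&=-\nabla f,&\quad D\hat A\,d_0+Z_0\hat A&=0,&\quad \nabla h^\top d_0&=-h,\\
Bd_1+D\hat A^*(\hat\Lambda Z_1)+\nabla h\,\mu_1&=0,& D\hat A\,d_1+Z_1\hat A&=-I,& \nabla h^\top d_1&=-\omega .
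\end{aligned} \tag{9}
$$

Each row is a square system on $\mathbb R^n\times\mathcal M\times\mathbb R^p$.

The algorithm starts with $\hat A(x)\prec0$, $h(x)<0$ and a penalty vector $c\ge0$. It solves (9) and stops if $d_0=0$. Otherwise, for each $i$ with $c_i<-1.2\,\mu_{0i}$, it resets $c_i$ to $-2\mu_{0i}$. It then proceeds as in Section 3.2, with $\hat A$ in place of $A$, with $\psi_c=f-c^\top h$ in place of $f$ in (4) and (5), and with the additional test $h(x+td)<0$. On $\Delta$, the function $\psi_c$ equals the potential $f+\sum_ic_i|h_i|$ used in [8].

**Theorem 2.** *Let $f,g,h,A$ be continuously differentiable on $\mathbb R^n$, and let $B^k$ and $\hat\Lambda^k$ satisfy the bounds of Assumption 2. Suppose that all generated points lie in a fixed compact set of regular points of $\Delta$. Then every step is well defined, the algorithm can stop only at a stationary point, and every accumulation point is stationary.*

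*Proof.* Inequality (7) holds for $\hat A$ and $\hat\Lambda$. A solution of the homogeneous form of (9) has $\nabla h^\top d=0$, so (7) gives $d=0$. Regularity then gives $Z=0$ and $\mu=0$. Thus the solutions of (9) are unique and continuous in $(x,B,\hat\Lambda)$ at regular points. By compactness they are bounded along the iteration. If $d_0=0$, the first row of (9) says that $x$ is stationary.

Whenever $c+\mu_0\ge0$, it follows from (7), (9) and $h\le0$ that

$$
d_0^\top\nabla\psi_c\le-d_0^\top Bd_0+(c+\mu_0)^\top h\le-d_0^\top Bd_0 .
$$

This replaces (6). If also $d_0\ne0$, the proof of Lemma 2 applies to $\psi_c$ and $\hat A$. The additional test holds as well for small $t>0$, since

$$
h(x+td)=(1-t)h(x)-t\rho\,\omega+o(t)<0 .
$$

The update of $c$ ensures $c\ge0$ and $c+\mu_0\ge0$, so every step is well defined.

Each change of $c_i$ makes it positive, larger than $5/3$ times its former value, and at most $2\sup_k|\mu^k_{0i}|$. Hence $c$ is constant from some iteration on. From then on $\psi_c(x^k)$ decreases, and the inequality $c+\mu_0\ge0$ passes to any limit state $z^*$.

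If $d_0(z^*)\neq0$, some $\tau=\nu^j$ passes all three tests strictly at $z^*$. As in Theorem 1, for large $k$ along a subsequence converging to $z^*$ we get $t^k\ge\tau$ and

$$
\psi_c(x^{k+1})-\psi_c(x^k)\le\tau\eta\,(d^k)^\top\nabla\psi_c(x^k).
$$

The left side tends to $0$ and the right side to a negative number, which is impossible. So $d_0(z^*)=0$. Every accumulation point is the first component of a limit state, and is therefore stationary. ∎

## 7 Conclusions

The convergence theorem of [8] follows from the trace inequality (7), the congruence (8) and the persistence of one trial step near a limit point. The proof dispenses with the commutation and Lipschitz assumptions. It also covers the general algorithm when the iterates stay in a compact set of regular points.

## References

1. M. Aroztegui, J. Herskovits, J. R. Roche, E. Bazán, A feasible direction interior point algorithm for nonlinear semidefinite programming. *Struct. Multidiscip. Optim.* 50 (2014), 1019–1035.
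2. A. Canelas, M. Carrasco, J. López, A feasible direction algorithm for nonlinear second-order cone optimization problems. Preprint, Optimization Online, August 2014.
3. C. Helmberg, F. Rendl, R. J. Vanderbei, H. Wolkowicz, An interior-point method for semidefinite programming. *SIAM J. Optim.* 6 (1996), 342–361.
4. U. Helmke, J. B. Moore, *Optimization and Dynamical Systems*. Springer, 1994.
5. J. Herskovits, Feasible direction interior-point technique for nonlinear optimization. *J. Optim. Theory Appl.* 99 (1998), 121–146.
6. J.-L. Li, Z.-P. Yang, J.-B. Jian, A globally convergent QP-free algorithm for nonlinear semidefinite programming. *J. Inequal. Appl.* (2017).
7. E. Polak, On the convergence of optimization algorithms. *Rev. Française Informat. Recherche Opérationnelle* 3 (1969), no. R1, 17–34.
8. J. R. Roche, J. Herskovits, E. Bazán, A. Zúñiga, A feasible direction algorithm for general nonlinear semidefinite programming. *Struct. Multidiscip. Optim.* 55 (2017), 1261–1279. Statement and equation numbers refer to the manuscript version.
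9. W. I. Zangwill, *Nonlinear Programming: A Unified Approach*. Prentice-Hall, 1969.
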